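# Hybrid algorithms for pseudomonotone variational inequalities and equilibrium problems under hemicontinuity alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theorems for pseudomonotone variational inequalities and equilibrium problems require continuity only along line segments, while explicit algorithms in infinite dimensions have required much more. We give an algorithm that converges strongly for every solvable variational inequality with a pseudomonotone hemicontinuous operator on an arbitrary closed convex subset of a reflexive Banach space. The proof rests on a new form of Minty's lemma: it suffices to test on a dense convex subset, although the operator need not be locally bounded. For solvable equilibrium problems in reflexive spaces, we give a linesearch algorithm that converges strongly under the Blum–Oettli conditions, with pseudomonotonicity in place of monotonicity, provided they hold on an open convex set containing the feasible set. The open set cannot be omitted. On a compact convex subset of $\ell_2$, no deterministic or randomized method that accesses the bifunction $g$ through its sections $g(y,\cdot)$ solves all monotone Blum–Oettli problems.

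**Keywords:** Pseudomonotone equilibrium problem, variational inequality, hemicontinuity, Minty's lemma, Bregman projection, strong convergence.

**2020 AMS Subject Classification:** 47H05, 47J20, 47J25, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$ with dual $E^*$. Given $g:C\times C\to\mathbb R$ vanishing on the diagonal, the equilibrium problem asks for $u\in C$ with

$$g(u,y)\ge 0\quad\text{for all }y\in C.\tag{1}$$

For $g(x,y)=\langle y-x,Ax\rangle$, where $A:C\to E^*$, this is the variational inequality

$$\langle y-u,Au\rangle\ge0\quad\text{for all }y\in C.\tag{2}$$

We write $EP(g,C)$ and $VI(A,C)$ for the solution sets.

The existence theory needs very little continuity. If $C$ is bounded, then (2) is solvable whenever $A$ is monotone and hemicontinuous, that is, weakly continuous along segments. This goes back to Browder [5] and Hartman and Stampacchia [11]. Blum and Oettli [4] treated (1) under a similar condition, and monotonicity can be weakened to pseudomonotonicity [3].

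Algorithms have required more. For monotone $g$ in a Hilbert space, Tada and Takahashi [19] work under the conditions of [4], but at every step they solve a regularized problem: given $x$ and $r>0$, find $z\in C$ with

$$g(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.\tag{3}$$

This is again an equilibrium problem. We call a method *explicit* if it only evaluates the data and solves convex programs. The extragradient method of Eskandani et al. [7] is explicit and allows pseudomonotone $g$, but assumes the Bregman Lipschitz-type condition

$$g(x,y)+g(y,z)\ge g(x,z)-c_1D_f(y,x)-c_2D_f(z,y).\tag{4}$$

Harbau and Ali [10] removed (4) by a linesearch of the kind used by Tran et al. [21]. They assume that $g$ is jointly weakly sequentially continuous on $\triangle\times\triangle$, where $\triangle\supset C$ is open and convex. This excludes even the identity operator on the unit ball of $\ell_2$. Other linesearch methods for (2) in infinite dimensions assume uniform continuity on bounded sets [12, 22], and the direct method of [2] assumes paramonotonicity.

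We ask whether the hypotheses of the existence theory already suffice for a convergent explicit algorithm. The answer has three parts.

1. **For variational inequalities they do.** One algorithm converges strongly for every solvable problem (2) with $A$ pseudomonotone and hemicontinuous on $C$ (Theorem 3.5). No boundedness, separability or interior point is assumed. As far as we know, this is new even for monotone operators in Hilbert space.
2. **For equilibrium problems they do if they hold on an open convex set $\triangle\supset C$** (Theorem 3.3).
3. **For equilibrium problems given only on $C$ they do not**, even if $g$ is monotone, $C\subset\ell_2$ is compact, and each query reveals a whole section $g(y,\cdot)$ (Theorem 3.6). In this model the solution of (3) cannot be approximated either.

The main obstacle in the first part is that $A$ may be unbounded near a point. For example, on the compact set $\{x\in\ell_2:x_k\ge0,\ \sum_k kx_k\le1\}$, the operator $(Ax)_k=k\max\{2kx_k-1,0\}$ is monotone and hemicontinuous, but $\|A(e_k/k)\|=k$. Thus one cannot simply pass to the limit in $\langle u-y,Ay\rangle$ as $y$ converges. We prove that the inequality $\langle u-y,Ay\rangle\le0$ nevertheless extends from any dense convex subset to all of $C$ (Theorem 3.4).

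Several ingredients are known. The outer step of our algorithms is the shrinking projection method [20], whose convergence without weak closedness assumptions is exploited in [1]. The null steps of our linesearch are in the spirit of bundle methods and of Konnov's combined relaxation methods [14]. Algorithm 2 uses Nesterov's dual averaging step [17]. Lemma 3.2 is a counterpart of the local boundedness theorems of Kato [13] and Rockafellar [18]; see [9] for related results on pseudomonotone operators. Theorem 3.6 uses resisting oracles in the sense of [16], and its first example is a variant of the classical game of naming the larger number.

## 2. Preliminaries

Unless stated otherwise, $E$ is reflexive. Throughout, $f:E\to\mathbb R$ is convex, continuous and Gâteaux differentiable. We also assume that it is strongly coercive, meaning $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and locally uniformly convex, meaning

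$$f(x_n)+f(x)-2f\big(\tfrac{x_n+x}{2}\big)\to0\quad\Longrightarrow\quad x_n\to x.$$

Every reflexive space has such a function, namely the square of an equivalent smooth and locally uniformly rotund norm [6, Chapter VII].

The Bregman distance is $D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle$. For a nonempty closed convex set $Q$, the Bregman projection $P_Q^fx$ is the unique minimizer of $D_f(\cdot,x)$ on $Q$. Both $D_f(y,x)$ and $D_f(x,y)$ are at least $f(x)+f(y)-2f(\frac{x+y}2)$, and $\nabla f$ is locally bounded. Hence

$$x_n\to x\iff D_f(x_n,x)\to0\iff D_f(x,x_n)\to0.\tag{5}$$

For a convex set $D$ and $g:D\times D\to\mathbb R$, we consider the following conditions, for all $x,y,z\in D$:

(B1) $g(x,x)=0$;

(B2) $g(x,\cdot)$ is convex and lower semicontinuous;

(B3) $g$ is pseudomonotone: $g(x,y)\ge0$ implies $g(y,x)\le0$;

(B4) $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$.

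Equivalently, (B3) says that $g(y,x)>0$ implies $g(x,y)<0$. It holds if $g$ is monotone, that is, if $g(x,y)+g(y,x)\le0$. The *Blum–Oettli conditions* are (B1), (B2), (B4) and monotonicity. If $D$ is open, (B2) makes $g(x,\cdot)$ continuous, so its subdifferential $\partial_2g(x,x)$ at $x$ is nonempty.

**Definition 2.1** An operator $A:C\to E^*$ is *pseudomonotone* (respectively, *monotone*) if the bifunction $\langle y-x,Ax\rangle$ is. It is *hemicontinuous* if $t\mapsto\langle v,A(x+t(y-x))\rangle$ is continuous on $[0,1]$ for all $x,y\in C$ and $v\in E$.

The next two lemmas are standard. We include their short proofs.

**Lemma 2.2** Let $g$ satisfy (B1)–(B4) on a convex set $D\supset C$. If $u,w\in D$, $g(u,w)<0$ and $w_t=u+t(w-u)$, then $g(w_t,u)>0$ for all small $t>0$. Consequently,

$$EP(g,C)=\{p\in C:g(y,p)\le0\text{ for all }y\in C\},$$

and this set is closed and convex.

**Proof.** By (B4), $g(w_t,w)<0$ for small $t>0$. The first assertion follows from

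$$0=g(w_t,w_t)\le(1-t)g(w_t,u)+tg(w_t,w).$$

It gives one inclusion, and (B3) gives the other. ■

**Lemma 2.3** Let $x\in E$ and $h=D_f(\cdot,x)$. Let $\psi_n:E\to[0,\infty]$ be a nondecreasing sequence of lower semicontinuous convex functions, with $\psi=\sup_n\psi_n\not\equiv\infty$. Then the minimizers $z_n$ of $h+\psi_n$ converge strongly to the minimizer $z$ of $h+\psi$.

In particular, let $Q_n$ be decreasing nonempty closed convex sets with intersection $Q$. If $Q\ne\emptyset$, which is the case when $Q_1$ is bounded, then $P^f_{Q_n}x\to P^f_Qx$. If $Q=\emptyset$, then $\|P^f_{Q_n}x\|\to\infty$.

**Proof.** The minimizers exist and are unique because $h$ is coercive and strictly convex. Since $h(z_n)+\psi_n(z_n)\le h(z)+\psi(z)$, the sequence $\{z_n\}$ is bounded. Along a subsequence converging weakly to $z'$, we have $\liminf h(z_n)\ge h(z')$ and $\liminf\psi_n(z_n)\ge\psi_k(z')$ for every $k$. Hence $z'=z$. It follows that $z_n\rightharpoonup z$ and $\limsup h(z_n)\le h(z)$. Therefore

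$$D_f(z_n,z)=h(z_n)-h(z)-\langle z_n-z,\nabla f(z)-\nabla f(x)\rangle\to0,$$

and (5) applies. For the remaining assertions, use indicator functions and note that every weak subsequential limit of $\{P^f_{Q_n}x\}$ lies in $Q$. ■

## 3. Main Results

We first treat a bifunction $g$ satisfying (B1)–(B4) on an open convex set $\triangle\supset C$. A *normalized subgradient* at $z$ is a functional $\zeta/\|\zeta\|$ with $\zeta\in\partial_2g(z,z)$, understood as $0$ when $\zeta=0$.

**Algorithm 1**

**Step 0:** Choose $\sigma\in(0,1)$.

**Step 1:** Choose $x_1\in C_1=C$ and put $n=1$.

**Step 2:** For $m=1,\dots,n$ in turn, perform the following trial, stopping at the first success. Put $Q_0=\{p\in C:\|p-x_n\|\le\sigma^m\}$. For $j=0,1,\dots$, compute $z_j=P^f_{Q_j}x_n$ and a normalized subgradient $\zeta_j$ at $z_j$. The trial *succeeds* if

$$\langle x_n-z_j,\zeta_j\rangle\ge\sigma^{2m}.\tag{6}$$

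Otherwise put

$$Q_{j+1}=\{p\in Q_j:\langle x_n-p,\zeta_j\rangle\ge2\sigma^{2m}\}.$$

The trial *fails* if $Q_{j+1}=\emptyset$, and continues with $j+1$ if not.

**Step 3:** If a trial succeeded, let $(y_n,\xi_n)$ be the pair $(z_j,\zeta_j)$ satisfying (6). Otherwise let $(y_n,\xi_n)=(x_n,0)$. Put

$$C_{n+1}=\{p\in C_n:\langle p-y_n,\xi_n\rangle\le0\}.$$

**Step 4:** Compute $x_{n+1}=P^f_{C_{n+1}}x_1$, increase $n$ by one and return to Step 2.

We begin by checking that the linesearch is finite.

**Lemma 3.1** Every trial in Step 2 ends after finitely many steps.

**Proof.** If a trial never ended, the sets $Q_j$ would be nonempty, bounded and decreasing. By Lemma 2.3, $\{z_j\}$ would converge. However, the failure of (6) and the inclusion $z_{j+1}\in Q_{j+1}$ give

$$\|z_j-z_{j+1}\|\ge\langle z_j-z_{j+1},\zeta_j\rangle>\sigma^{2m}$$

for every $j$. ■

The next lemma takes the place of joint continuity.

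**Lemma 3.2** Let $g$ satisfy (B1)–(B4) on $\triangle$, and let $u\in C\setminus EP(g,C)$. There are $v\in C$ and $r>0$ such that $\langle x-v,\zeta\rangle\ge r$ whenever $x\in\triangle$, $\|x-u\|\le r$ and $\zeta$ is a normalized subgradient at $x$.

**Proof.** The set $V=\{w\in\triangle:g(u,w)<0\}$ is open and meets $C$. Let $w\in V$ and $w_t=u+t(w-u)$. For each sufficiently small $t>0$, Lemma 2.2 and (B2) give $g(w_t,x)>0$ for all $x$ near $u$. By (B3),

$$\langle w_t-x,\zeta\rangle\le g(x,w_t)<0\quad\text{for all }x\text{ near }u\text{ and }\zeta\in\partial_2g(x,x).\tag{7}$$

The neighbourhood depends on $w$ and $t$. In particular, $0\notin\partial_2g(x,x)$ for $x$ near $u$.

Let $W_n$ be the set of $p\in E$ such that $\langle p-x,\zeta\rangle\le0$ whenever $x\in\triangle$, $\|x-u\|\le1/n$ and $\zeta\in\partial_2g(x,x)$. These sets are closed, convex and increasing. By (7),

$$V\subset\bigcup_{k,n\ge1}\big(u+k(W_n-u)\big).$$

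By Baire's theorem, some $W_n$ has an interior point $q$.

Fix $w\in V\cap C$ and choose $\varepsilon>0$ with $w'=w-\varepsilon(q-u)\in V$. By (7), after increasing $n$, there is $t\in(0,1)$ with $u+t(w'-u)\in W_n$. The point

$$v=\frac{u+t(w'-u)+t\varepsilon q}{1+t\varepsilon}=u+\frac{t}{1+t\varepsilon}(w-u)$$

lies both in $C$ and in the interior of $W_n$. Choose $r\in(0,1/n]$ so small that $W_n$ contains the closed ball of radius $r$ about $v$, and that $0\notin\partial_2g(x,x)$ for $\|x-u\|\le r$. For such $x$ and every $\zeta\in\partial_2g(x,x)$, the definition of $W_n$ gives $\langle x-v,\zeta\rangle\ge r\|\zeta\|>0$. ■

**Theorem 3.3** Let $C$ be a nonempty closed convex subset of a reflexive Banach space, and let $g$ satisfy (B1)–(B4) on an open convex set $\triangle\supset C$. If $EP(g,C)\neq\emptyset$, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $P^f_{EP(g,C)}x_1$. If $EP(g,C)=\emptyset$, then either some $C_n$ is empty or $\|x_n\|\to\infty$.

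**Proof.** If $p\in EP(g,C)$, then $g(y_n,p)\le0$, and so $\langle p-y_n,\xi_n\rangle\le0$. Thus $EP(g,C)\subset C_\infty:=\bigcap_nC_n$. By Lemma 2.3, both assertions follow once we show that, when $C_\infty\ne\emptyset$, the limit $u=P^f_{C_\infty}x_1$ of $\{x_n\}$ solves (1).

Suppose it does not, and take $v$ and $r$ from Lemma 3.2. Put $R=\|v-u\|+1$ and fix $m$ with $\sigma^m\le r/(4R)$. Let $n\ge m$ be so large that $\|x_n-u\|\le\min\{1,r/2\}$.

If trial $m$ is reached in iteration $n$, its initial set $Q_0$ contains

$$p=x_n+\frac{\sigma^m}{R}(v-x_n).$$

Every point $z_j$ of this trial is within $r$ of $u$. Therefore

$$\langle x_n-p,\zeta_j\rangle=\frac{\sigma^m}{R}\langle x_n-v,\zeta_j\rangle\ge\frac{\sigma^m}{R}(r-\sigma^m)\ge2\sigma^{2m}.$$

Hence $p$ belongs to every $Q_j$, and the trial cannot fail. By Lemma 3.1, one of the first $m$ trials succeeds. Since $x_{n+1}\in C_{n+1}$,

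$$\|x_n-x_{n+1}\|\ge\langle x_n-x_{n+1},\xi_n\rangle\ge\langle x_n-y_n,\xi_n\rangle\ge\sigma^{2m}.$$

This holds for all large $n$, contradicting $x_n\to u$. ■

We now turn to a pseudomonotone hemicontinuous operator $A$ defined only on $C$. The preceding argument is unavailable, since $C$ may have no interior point.

For $p,x\in C$, write

$$p\prec x\quad\text{if}\quad\langle x-p,Ap\rangle>0.$$

This relation need not be transitive. Call $v\in E$ *feasible at* $x$ if $x+\theta v\in C$ for some $\theta>0$. The feasible directions at $x$ form a convex cone. Pseudomonotonicity and hemicontinuity give, respectively, the following two facts.

(a) If $p\prec x$, then $p\prec z$ and $\langle z-p,Az\rangle>0$ for all $z\in C$ near $x$.

(b) If $v$ is feasible at $x$ and $\langle v,Ax\rangle<0$, then $x+\theta v\prec x$ for all small $\theta>0$.

**Theorem 3.4** Let $C$ be a nonempty closed convex subset of an arbitrary real Banach space $E$, and let $A:C\to E^*$ be pseudomonotone and hemicontinuous. Let $K$ be a dense convex subset of $C$. If $u\in C$ satisfies

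$$\langle u-y,Ay\rangle\le0\quad\text{for all }y\in K,\tag{8}$$

then $u\in VI(A,C)$.

**Proof.** Suppose not. By (b), there is $w\in C$ with $w\prec u$. On the relatively open set $U=\{x\in C:w\prec x\}$ we have $\langle x-w,Ax\rangle>0$. Thus

$$N(x)=\frac{\|Ax\|}{\langle x-w,Ax\rangle}$$

is finite on $U$. We shall construct a point of $U$ at which $N$ exceeds every integer.

Let $P$ be the set of $x\in U$ such that $x\prec u$ and both $x-w$ and $x-u$ are feasible at $x$. By (a), $P$ contains $(u+w)/2$.

*Claim. Given $s\in P$ and $\varepsilon,M>0$, there is $x\in P$ such that $\|x-s\|<\varepsilon$ and $N\ge M$ on a neighbourhood of $x$ in $C$.*

Since $s\prec u$, we can choose $\kappa>0$ so that the feasible direction $v=(s-u)+\kappa(s-w)$ satisfies $\langle v,As\rangle<0$. By (b), there is $\theta>0$ with $p=s+\theta v\prec s$. By (a), there is an open ball $O$ about $s$ such that $C\cap O\subset U$ and $\langle x-p,Ax\rangle>0$ for $x\in C\cap O$. Now

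$$x-p=(1+\theta+\theta\kappa)(x-s)+\theta(u-x)-\theta\kappa(x-w).$$

Put $c=\theta\kappa/(1+\theta+\theta\kappa)$. It follows that, for $x\in C\cap O$,

$$\rho(x):=\frac{\langle x-s,Ax\rangle}{\langle x-w,Ax\rangle}\le c\quad\Longrightarrow\quad x\prec u.\tag{9}$$

Choose $y\in K\cap O$ with $\|y-s\|<\min\{\varepsilon,c/(4M)\}$. By (8) and (9), $\rho(y)>c$. Also $\rho(s)=0$, and $\rho$ is continuous on the segment $[s,y]$. Hence there is $x=(1-t)s+ty$, with $0<t<1$, such that $\rho(x)=c$.

By (9), $x\prec u$. Because $s-w$ is feasible at $s$, the point $s$ is a proper convex combination of $w$ and a point of $C$. The same is then true of $x$, so $x-w$ is feasible at $x$. Likewise $x-u$ is feasible at $x$. Thus $x\in P$.

Put $e=x-s$, which is nonzero. The direction $v'=\frac c2(x-w)-e$ is feasible at $x$, and $\rho(x)=c$ gives $\langle v',Ax\rangle<0$. By (b), there is $\tau>0$ with $q=x+\tau v'\prec x$. For $z\in C$ near $x$, (a) gives $\langle z-q,Az\rangle>0$. Since

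$$\frac{z-q}{\tau}=e+\Big(\frac1\tau+\frac c2\Big)(z-x)-\frac c2(z-w),$$

we obtain, for $z$ sufficiently near $x$,

$$\frac c2\langle z-w,Az\rangle\le2\|e\|\,\|Az\|.$$

Hence $N(z)\ge c/(4\|e\|)\ge M$, which proves the claim.

Applying the claim repeatedly, we obtain closed balls $B_1\supset B_2\supset\cdots$ with centres in $P$ and radii tending to zero, such that $B_n\cap C\subset U$ and $N\ge n$ on $B_n\cap C$. Since $C$ is complete, the centres converge to a point $z\in U$ that lies in every $B_n$. This contradicts $N(z)<\infty$. ■

For separable $C$, Theorem 3.4 allows one to use the cuts from a suitable fixed countable set. The next algorithm generates its own test points, and they need not be dense in $C$.

**Algorithm 2**

**Step 0:** Fix nonzero sequences $\lambda_n=(\lambda_{n,1},\dots,\lambda_{n,n},0,0,\dots)$ of nonnegative rationals such that every nonzero finitely supported sequence of nonnegative rationals equals some $\lambda_n$. Any enumeration, with terms repeated as needed, will do. The choice does not depend on the problem.

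**Step 1:** Choose $x_1\in C_1=C$. Put $y_1=x_1$ and $n=1$.

**Step 2:** Compute

$$y_{3n-1}=\operatorname*{argmin}_{y\in C}\Big\{\sum_{k=1}^n\lambda_{n,k}\langle y,Ay_k\rangle+D_f(y,x_1)\Big\},\qquad y_{3n}=\frac{\sum_{k=1}^n\lambda_{n,k}y_k}{\sum_{k=1}^n\lambda_{n,k}}.$$

**Step 3:** Compute

$$\begin{cases}C_{n+1}=\{p\in C:\langle p-y_k,Ay_k\rangle\le0\text{ for }k=1,\dots,3n\},\\ x_{n+1}=y_{3n+1}=P^f_{C_{n+1}}x_1.\end{cases}$$

**Step 4:** Increase $n$ by one and return to Step 2.

Each iteration uses three new values of $A$ and two convex programs.

**Theorem 3.5** Let $C$ be a nonempty closed convex subset of a reflexive Banach space $E$, and let $A:C\to E^*$ be pseudomonotone and hemicontinuous. If $VI(A,C)\ne\emptyset$, the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $P^f_{VI(A,C)}x_1$. If $VI(A,C)=\emptyset$, then either some $C_n$ is empty or $\|x_n\|\to\infty$.

**Proof.** Pseudomonotonicity gives $VI(A,C)\subset C_n$ for every $n$. As in Theorem 3.3, it suffices to assume that $C_\infty=\bigcap_nC_n$ is nonempty and to prove that $u=\lim x_n=P^f_{C_\infty}x_1$ solves (2).

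Put

$$h=D_f(\cdot,x_1),\qquad Y=\{y_k:k\ge1\},\qquad K=\operatorname{conv}Y,\qquad C'=\overline K,\qquad S=VI(A,C').$$

The set $Y$ is closed under rational convex combinations. We have $x_1,u\in C'$, and $S\subset C_\infty$ by pseudomonotonicity.

*Claim 1. Let $p\in C'$ and let $O$ be an open ball containing $p$. If $\langle p-y,Ay\rangle\le0$ for all $y\in Y\cap O$, then $p\in S$.*

Let $y\in K\cap O$. By iterating two-point convex combinations, write $y=\Phi(t)$, where $\Phi:[0,1]^k\to K$ is affine in each variable and sends rational points into $Y$. It maps some box, relatively open in $[0,1]^k$ and containing $t$, into $O$.

The function $\langle p-\Phi(\cdot),A\Phi(\cdot)\rangle$ is separately continuous and is nonpositive at the rational points of this box. Taking limits in one variable at a time, we see that it is nonpositive on the whole box. Thus $\langle p-y,Ay\rangle\le0$ for all $y\in K\cap O$.

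Apply Theorem 3.4 on $\overline{K\cap O}$, which contains $C'\cap O$. It gives $\langle x-p,Ap\rangle\ge0$ for $x\in C'\cap O$, and hence, by convexity, for all $x\in C'$. This proves Claim 1. In particular, $u\in S$.

*Claim 2. For every $w\in C$ there is $w'\in C'$ such that*

$$\langle w'-w,Ay\rangle\le0\quad\text{for all }y\in Y.\tag{10}$$

Fix $n$ and consider the convex set

$$G=\big\{\big(h(p)-h(w),\langle p-w,Ay_1\rangle,\dots,\langle p-w,Ay_n\rangle\big):p\in C'\big\}+\mathbb R_+^{n+1}.$$

If $0\notin\overline G$, separation gives $\mu_0,\dots,\mu_n\ge0$ with

$$\inf_{p\in C'}\Big\{\mu_0\big(h(p)-h(w)\big)+\sum_{k=1}^n\mu_k\langle p-w,Ay_k\rangle\Big\}>0.\tag{11}$$

Since $h\ge0$, we may increase $\mu_0$ slightly and then normalize so that $\mu_0=1$. By strong coercivity, the infimum is then a finite concave function of $(\mu_1,\dots,\mu_n)\in\mathbb R^n$, and so is continuous. We may therefore take $\mu_1,\dots,\mu_n$ positive and rational.

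These weights are used in Step 2 at some iteration. Hence the minimizer over $C$ of the expression in (11) lies in $Y\subset C'$. Its value is at most the value at $w$, which is zero. This contradicts (11).

Thus $0\in\overline G$, and there is $p_n\in C'$ with $h(p_n)\le h(w)+1$ and $\langle p_n-w,Ay_k\rangle\le1/n$ for $k\le n$. The sequence $\{p_n\}$ is bounded, and any weak subsequential limit satisfies (10). This proves Claim 2.

Now suppose that $\langle w-u,Au\rangle<0$ for some $w\in C$, and take $w'$ from Claim 2. For $0<\varepsilon<1$, put

$$d_\varepsilon=(1-\varepsilon)(w-u)+\varepsilon(x_1-u),\qquad d'_\varepsilon=(1-\varepsilon)(w'-u)+\varepsilon(x_1-u).$$

*Claim 3. If $\langle d_\varepsilon,Au\rangle<0$, then $u+td'_\varepsilon\in S$ for all small $t>0$.*

By (b) and (a), there are $\theta\in(0,1)$ and an open ball $O$ about $u$ such that $\langle u+\theta d_\varepsilon-y,Ay\rangle<0$ for $y\in C\cap O$. For $y\in Y\cap O$, (10) lets us replace $d_\varepsilon$ by $d'_\varepsilon$. Also $\langle u-y,Ay\rangle\le0$, because $u\in C_\infty$. Taking convex combinations, we get

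$$\langle u+td'_\varepsilon-y,Ay\rangle\le0\quad\text{for }y\in Y\cap O\text{ and }0<t\le\theta.$$

For small $t$, the point $u+td'_\varepsilon$ lies in $C'\cap O$. Claim 1 now gives Claim 3.

We use Claim 3 twice. First take $\varepsilon$ so small that $\langle d_\varepsilon,Au\rangle<0$. Since $u+td'_\varepsilon\in S$ and $u\in C'$, pseudomonotonicity gives

$$0\ge\langle d'_\varepsilon,Au\rangle=(1-\varepsilon)\langle w'-u,Au\rangle+\varepsilon\langle x_1-u,Au\rangle.$$

Both terms on the right are nonnegative, because $u\in S$. Hence $\langle x_1-u,Au\rangle=0$.

It follows that $\langle d_\varepsilon,Au\rangle<0$ for *every* $\varepsilon\in(0,1)$. Since $S\subset C_\infty$ and $u$ minimizes $h$ on $C_\infty$, Claim 3 yields

$$\langle d'_\varepsilon,\nabla f(u)-\nabla f(x_1)\rangle\ge0.$$

Letting $\varepsilon\to1$, we obtain $D_f(u,x_1)+D_f(x_1,u)\le0$. Thus $u=x_1\in Y$. Then (10), with $y=u$, gives

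$$\langle w'-u,Au\rangle\le\langle w-u,Au\rangle<0,$$

contradicting $u\in S$. Therefore $u\in VI(A,C)$. ■

One might expect a common extension of Theorems 3.3 and 3.5 to bifunctions defined only on $C$. We show that there is none.

By a *method* on $C$ we mean a rule that, at step $n$, chooses $y_n\in C$, receives the entire function $g(y_n,\cdot):C\to\mathbb R$, and outputs $x_n\in C$. Its choices may depend in any way on the answers received so far. In particular, it may evaluate $g$, perform linesearches, and solve exactly any convex program formed from the known sections. A *randomized method* also uses a random seed, with $y_n$ and $x_n$ measurable in the seed for each $g$.

**Theorem 3.6**

(1) There is a compact convex set $C\subset\ell_2$ such that, for every deterministic or randomized method on $C$, some bifunction $g$ satisfying the Blum–Oettli conditions on $C$ has a unique equilibrium $p$ and

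$$\limsup_{n\to\infty}\mathbb E\|x_n-p\|\ge\tfrac14.$$

Moreover, $p$ is the solution of (3) for every $x\in C$ and $r\ge1$.

(2) There is a compact convex set $C\subset\ell_2$ on which every deterministic method fails to converge to a solution of some solvable problem with the following properties: $g$ satisfies the Blum–Oettli conditions, $g(x,\cdot)$ is subdifferentiable at every point of $C$, and $g(\cdot,y)$ is norm upper semicontinuous.

**Proof.** Let $\Gamma=\{0,1\}^{\mathbb N}$. Enumerate its clopen subsets as $V_1,V_2,\dots$, with $V_1$ the set of sequences beginning with $0$. The map $\mu\mapsto(2^{-k}\mu(V_k))_k$ is an affine homeomorphism from the Borel probability measures on $\Gamma$, with the weak* topology, onto a compact convex set $\mathcal M\subset\ell_2$ of diameter at most one. We identify measures with their images.

(1) Take $C=\mathcal M$. Call $\rho:\Gamma\to\{0,1,2,\dots,\omega,\omega+1\}$ a *rank* if every set $\{\rho\ge\xi\}$ is closed. Here $\omega$ is the first infinite ordinal. Define

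$$g_\rho(\mu,\nu)=\sum_\xi\mu\{\rho=\xi\}\big(\nu\{\rho<\xi\}-\nu\{\rho>\xi\}\big).$$

This bifunction is affine in each variable, and $g_\rho(\mu,\nu)=-g_\rho(\nu,\mu)$. The sets $\{\rho<\xi\}$ are open and the sets $\{\rho>\xi\}$ are closed. Each term of the series is therefore lower semicontinuous in $\nu$, and the series converges uniformly in $\nu$. Thus $g_\rho$ satisfies the Blum–Oettli conditions.

We construct closed sets $\Gamma=F_0\supset F_1\supset\cdots$, each meeting both $V_1$ and its complement in a nonempty perfect set. Let $\rho_n(\gamma)$ count the indices $1\le k\le n$ with $\gamma\in F_k$.

Given $F_0,\dots,F_{n-1}$, let $\mu_n$ be the $n$th query of the method on $g_{\rho_{n-1}}$. Every nonempty perfect subset of $\Gamma$ contains uncountably many disjoint nonempty perfect sets of diameter at most $1/n$. We can therefore choose $F_n$ so that its two parts have diameter at most $1/n$ and are null for the probability measure $B\mapsto\mathbb E\mu_n(B)$. Then $\mu_n(F_n)=0$ almost surely.

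We have $\bigcap_nF_n=\{\gamma_0,\gamma_1\}$, with $\gamma_0\in V_1$ and $\gamma_1\notin V_1$. For $i=0,1$, define a rank $\rho^i$ by

$$\rho^i(\gamma_i)=\omega+1,\qquad\rho^i(\gamma_{1-i})=\omega,\qquad\rho^i=\lim_n\rho_n\ \text{ elsewhere}.$$

Let $p_i$ be the point mass at $\gamma_i$. Then

$$g_{\rho^i}(p_i,\nu)=-g_{\rho^i}(\nu,p_i)=\nu(\Gamma\setminus\{\gamma_i\})\ge\|\nu-p_i\|.$$

Hence $p_i$ is the unique equilibrium of $g_{\rho^i}$. It also solves (3) for $x\in C$ and $r\ge1$, and (3) has at most one solution by monotonicity.

If $\mu(F_n)=0$ and $\rho$ is any rank with $\min\{\rho,n\}=\rho_n$, then $g_\rho(\mu,\cdot)=g_{\rho_n}(\mu,\cdot)$. By induction, on both $g_{\rho^0}$ and $g_{\rho^1}$ the method almost surely makes the queries $\mu_n$ and receives the answers $g_{\rho_n}(\mu_n,\cdot)$. Its outputs on the two problems therefore agree almost surely. Since $\|p_0-p_1\|\ge1/2$, the assertion holds for one of them.

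(2) Take $C=[-1,1]\times\mathcal M$, identifying $\mathbb R\oplus\ell_2$ with $\ell_2$. Let $U_n$ be decreasing nonempty clopen subsets of $\Gamma$. Let $b_n:[-1,1]\to[0,3/4]$ be a nonincreasing sequence of affine functions, with limit $b_\infty$. Put

$$L_n(s,\mu)=b_n(s)+4^{-n}-\mu(U_n),\qquad L_\infty(s,\mu)=b_\infty(s).$$

These are restrictions of continuous affine functions on the whole space, and

$$L_n\le L_\infty+\eta_n\ \text{ on }C,\quad\text{with }\eta_n\to0.\tag{12}$$

Define

$$\varphi=\max_{1\le n\le\infty}L_n,\qquad I(x)=\{n\le\infty:L_n(x)=\varphi(x)\},\qquad g(x,y)=\max_{n\in I(x)}L_n(y)-\varphi(x).$$

By (12), the first maximum is attained and $\varphi$ is continuous. Also, an infinite set $I(x)$ contains $\infty$, so the second maximum is attained. Thus $g(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$. We have $g(x,x)=0$ and $g(x,y)\le\varphi(y)-\varphi(x)$. Hence $g$ is monotone and every equilibrium minimizes $\varphi$.

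To prove upper semicontinuity, let $z_k\to x$ and let $n_k\in I(z_k)$ attain the maximum defining $g(z_k,y)$. Passing to a subsequence, we may assume that $n_k$ is constant or tends to infinity through finite values. In the first case, $n_k\in I(x)$. In the second, (12) gives $\infty\in I(x)$ and $\limsup L_{n_k}(y)\le L_\infty(y)$. In both cases, $\limsup g(z_k,y)\le g(x,y)$. Ky Fan's inequality [8] then gives $EP(g,C)\ne\emptyset$, since $C$ is compact and convex.

We now choose the data while the method runs. When it queries $y_n=(s_n,\mu_n)$, choose a nonempty clopen set $U_n\subset U_{n-1}$, where $U_0=\Gamma$, with $\mu_n(U_n)<4^{-n}/2$. Whatever the later choices,

$$L_n(y_n)>L_k(y_n)\quad\text{for }n<k\le\infty.$$

The answer $g(y_n,\cdot)$ is therefore determined by $L_1,\dots,L_n$.

Choose the functions $b_n$ in phases $j=1,2,\dots$. During phase $j$, put

$$b_n(s)=4^{-j}\big(2+(-1)^js\big).$$

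End the phase when the first coordinate $s$ of an output satisfies $(-1)^js<-1/2$. The resulting sequence $\{b_n\}$ is nonincreasing.

If every phase ends, the outputs do not converge. Suppose instead that phase $j$ never ends. For $\gamma\in\bigcap_nU_n$ and finite $n$, we have $L_n(s,\delta_\gamma)\le0$. Thus $\min\varphi=\min b_\infty$, and every equilibrium has $(-1)^js=-1$. All late outputs have $(-1)^js\ge-1/2$, so they do not converge to an equilibrium. ■

## 4. Application

We first return to the common solution problem of [10]. Let $T:C\to2^C$ have nonempty values and fixed point set $F(T)=\{p:p\in Tp\}$. Put $T^1=T$ and $T^{n+1}x=\bigcup_{s\in T^nx}Ts$. The mapping $T$ is *closed* if its graph is norm closed. It is *Bregman quasi asymptotically nonexpansive* if $F(T)\ne\emptyset$ and there are nonnegative numbers $k_n\to0$ with

$$D_f(p,s)\le(1+k_n)D_f(p,x)\quad\text{for }p\in F(T),\ x\in C,\ s\in T^nx.$$

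Let $T_1,\dots,T_N$ be such mappings, with sequences $\{k_{n,i}\}$.

**Algorithm 3**

**Step 0:** Choose $\sigma\in(0,1)$ and positive numbers $\kappa_n\to0$ with $\kappa_n\ge\max_i\max\{k_{n,i},k_{n+1,i}\}$.

**Step 1:** Choose $x_1\in C_1=C$. Put $H_1=h=D_f(\cdot,x_1)$ and $n=1$.

**Step 2:** Obtain $C_{n+1}$ from Steps 2 and 3 of Algorithm 1.

**Step 3:** Select $s_{n,i}\in T_i^nx_n$ and $s'_{n,i}\in T_is_{n,i}$ for each $i$, and let $S_n$ be the set of these points. Put

$$a_{n,s}(p)=h(p)+\frac{D_f(p,s)-(1+\kappa_n)D_f(p,x_n)}{\kappa_n},\qquad H_{n+1}=\max\Big\{H_n,\max_{s\in S_n}a_{n,s}\Big\}.$$

**Step 4:** Let $x_{n+1}$ minimize $h+H_{n+1}$ on $C_{n+1}$. Increase $n$ by one and return to Step 2.

The terms $f(p)$ cancel in $a_{n,s}$. This function is therefore affine and continuous, and Step 4 is a convex program.

**Theorem 4.1** Let $E$, $C$ and $g$ be as in Theorem 3.3. Let $T_1,\dots,T_N:C\to2^C$ be closed Bregman quasi asymptotically nonexpansive mappings with nonempty values, and suppose that

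$$\Omega=EP(g,C)\cap\bigcap_{i=1}^NF(T_i)\ne\emptyset.$$

Then the sequence $\{x_n\}$ of Algorithm 3 converges strongly to a point of $\Omega$ that minimizes $D_f(\cdot,x_1)$ on $\Omega$.

**Proof.** We have $\Omega\subset C_n$ and $H_n=h$ on $\Omega$ for every $n$. Put $H=\sup_nH_n$, and apply Lemma 2.3 with $\psi_n$ equal to $H_n$ plus the indicator function of $C_n$. It shows that $x_n\to u$, where $u$ minimizes $h+H$ on $\bigcap_nC_n$. In particular, $H(u)<\infty$.

The argument that identifies the limit in Theorem 3.3 uses only $x_n\to u$ and $x_{n+1}\in C_{n+1}$. Hence $u\in EP(g,C)$.

For $s\in S_n$, the inequality $a_{n,s}(u)\le H(u)$ gives

$$D_f(u,s)\le(1+\kappa_n)D_f(u,x_n)+\kappa_nH(u).$$

The right side tends to zero. By (5), $s_{n,i}\to u$ and $s'_{n,i}\to u$. Since $T_i$ is closed, $u\in T_iu$. Finally, for every $p\in\Omega$,

$$2h(u)\le h(u)+H(u)\le h(p)+H(p)=2h(p).\qquad■$$

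Theorem 3.4 also applies to Galerkin approximation, where the classical theory [15] assumes that the operator is bounded.

**Corollary 4.2** Let $E$, $C$ and $A$ be as in Theorem 3.4. Let $K_1\subset K_2\subset\cdots$ be convex subsets of $C$ with dense union, and let $u_n\in VI(A,K_n)$. Then every weak subsequential limit of $\{u_n\}$ belongs to $VI(A,C)$.

**Proof.** For $y\in K_k$ and $n\ge k$, pseudomonotonicity gives $\langle u_n-y,Ay\rangle\le0$. Pass to the weak limit and apply Theorem 3.4 with $K=\bigcup_kK_k$. ■

**Corollary 4.3** Let $E$ be reflexive, let $\varphi:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $A:\operatorname{dom}\varphi\to E^*$ be monotone and hemicontinuous. Suppose that some $u\in\operatorname{dom}\varphi$ satisfies

$$\langle y-u,Au\rangle+\varphi(y)-\varphi(u)\ge0\quad\text{for all }y\in E.\tag{13}$$

Then Algorithm 2, applied in $E\times\mathbb R$ to the operator $(x,t)\mapsto(Ax,1)$ on the epigraph of $\varphi$, converges strongly to a pair $(u,\varphi(u))$ satisfying (13).

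**Proof.** The epigraph is closed and convex, even when $\operatorname{dom}\varphi$ is not closed. The operator is monotone and hemicontinuous on it. The solutions of its variational inequality are exactly the pairs $(u,\varphi(u))$ satisfying (13). Apply Theorem 3.5. ■

**Remark 1** We conclude by comparing these results with [10] and stating their limits.

(1) For bifunctions that are pseudomonotone on $\triangle$, Theorem 4.1 replaces joint weak continuity by (B4). It also avoids three things used in the algorithm or proof of [10]: the quantity $\sup_{p\in\Omega}D_f(p,x_n)$, uniform Lipschitz continuity of the mappings $T_i$, and a quadratic modulus of convexity of $f$.

(2) In [10], pseudomonotonicity is assumed only with respect to the solution set, that is, $g(x,p)\le0$ for $x\in C$ and $p\in EP(g,C)$. This can replace (B3) in Theorems 3.3 and 4.1 when each $g(\cdot,y)$ is norm upper semicontinuous on $\triangle$. Indeed, (7) then follows directly from $g(u,w_t)<0$, and the weaker condition suffices for Lemma 2.2 and for the inclusion $EP(g,C)\subset C_n$.

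(3) We prove no rate of convergence. The convex subproblems are assumed to be solved exactly, and the number of stored cuts grows. Algorithm 2 runs through all rational weights, so it establishes convergence under the hypotheses of the existence theory and is not designed for speed.
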